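\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\M}{\mathbf M}
\newcommand{\PP}{\mathcal P}
\newcommand{\vep}{\varepsilon}
\newcommand{\var}{\operatorname{Var}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Elementary proofs of the minimal risk estimates]{Elementary proofs of the Wu--Yang estimates of the minimal risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Wu and Yang obtained lower and upper confidence bounds for the minimal risk of a learning machine with unbounded losses. Their lower bound rests on transport-entropy inequalities, and their upper bound on Bousquet's form of Talagrand's inequality. We prove both bounds from first principles, with equal or smaller constants, after a necessary correction to one constant for losses of negative mean. The sharp Bernstein inequality behind the lower bound follows by splitting the loss in two and applying H\"older's inequality. For the upper bound we prove Bousquet's inequality itself, with its exact constants, by a short supermartingale argument. No relative entropy or logarithmic Sobolev inequality is used.
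\end{abstract}
\maketitle

\section{Introduction}

\subsection{The two error probabilities}
Let $Z,Z_1,\dots,Z_n$ be independent with common law $\mu$, and let $L_n=\frac1n\sum_{i=1}^n\delta_{Z_i}$. For a family of losses $(Q_\theta)_{\theta\in\Theta}$, write
$$
R(\theta)=\mu(Q_\theta),\qquad R_{E,n}(\theta)=L_n(Q_\theta),\qquad R_*=\inf_{\Theta}R.
$$
The unknown number $R_*$ is estimated by $\inf_\Theta R_{E,n}$. This estimate can be too large or too small, with probabilities
$$
p_-(n,\vep)=\pp\Big(R_*<\inf_\Theta R_{E,n}-\vep\Big),\qquad
p_+(n,\vep)=\pp\Big(R_*>\inf_\Theta R_{E,n}+\vep\Big).
$$

The main result of Wu and Yang \cite{WY} is a non-asymptotic bound on each of them for unbounded losses. For $p_-$ it is a Bernstein inequality with a nearly exact variance term \cite[Theorem 2.7]{WY}, applied at a minimizer of $R$ \cite[Theorems 2.9 and 2.11]{WY}. Their proof adapts the weighted Csisz\'ar--Kullback--Pinsker inequalities of Bolley and Villani \cite{BV}, and converts them into deviation bounds by a theorem of Gozlan and L\'eonard \cite{GL}. For $p_+$ it is a bound in terms of the metric entropy of the level sets of $R$ \cite[Theorems 3.7 and 3.10]{WY}. The difficult step there is the next theorem, which they quote.

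\subsection{Bousquet's version of Talagrand's inequality}

\begin{thm}[Bousquet \cite{Bou}]\label{thmB}
Let $T$ be a finite set and let $X_1,\dots,X_n$ be independent centered random vectors in $\rr^T$. Suppose that $X_{i,t}\le b$ and $\ee X_{i,t}^2\le\sigma^2$ for all $i,t$, where $b\ge0$. Then $U=\max_{t}\frac1n\sum_{i=1}^nX_{i,t}$ satisfies
\begin{equation}\label{Bous}
\pp\left(U>\ee U+\sqrt{\frac{2(\sigma^2+2b\,\ee U)x}{n}}+\frac{bx}{3n}\right)\le e^{-x},\qquad x>0.
\end{equation}
\end{thm}

\subsection{Earlier proofs}
With unspecified constants, concentration of $U$ is due to Talagrand \cite{Tal}. Ledoux \cite{Led} approached it by the entropy method, which was refined by Massart \cite{Mas}, Rio \cite{Rio02}, Bousquet \cite{Bou}, and Klein and Rio \cite{KR}. That method tensorizes entropy to get a modified logarithmic Sobolev inequality, derives a differential inequality for the Laplace transform, and integrates it; see \cite[Chapter 12]{BLM}. Samson \cite{Sam} developed another route through infimum-convolution inequalities.

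The work closest to ours in method is that of Marchina \cite{Mar19,Mar21}. He combines a martingale decomposition of the supremum with comparison inequalities, and obtains bounds of large deviation and Fuk--Nagaev type.

\subsection{Purposes of this work}
We give a self-contained proof of both bounds of \cite{WY}. There are two simplifications.
\begin{enumerate}
\item Each case of the Bernstein inequality comes from writing the centered loss as $u+v$ and applying H\"older's inequality once. In the Gaussian case $v$ is a multiple of the square of the centered loss, and $u$ is handled by a numerical inequality of Delyon \cite{Del}. This replaces the whole transport-entropy argument.
\item Theorem \ref{thmB} comes from the Doob martingale of $U$ with one change: \emph{the summands not yet revealed are multiplied by a constant $\kappa\ge1$}. By convexity this creates a negative drift, which absorbs the part of each conditional variance exceeding $\sigma^2$. This replaces the entropy method. To our knowledge the argument is new.
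\end{enumerate}
The remaining steps are chaining, truncation and a union bound over risk levels. These follow \cite{WY} and \cite[Chapter 13]{BLM}, in shortened form.

One statement cannot be proved as printed: \cite[Theorem 2.7(2)]{WY}, and with it \cite[Theorem 2.11]{WY}, is false for some losses of negative mean. We prove the printed inequality when the mean is non-negative, and a corrected one in general (Remark \ref{rmkC}).

\subsection{Organization}
Sections 2 and 3 state the lower and upper bounds and compare them with those of \cite{WY}. Sections 4 and 5 contain the proofs. The Appendix recovers the Orlicz norm estimates of \cite[Theorem 3.3]{WY}, on which neither bound depends.

\medskip
\noindent{\bf Notations.}
\begin{itemize}
\item $\tilde f=f-\mu(f)$ and $\|Y\|_{\psi_1}=\inf\{a>0:\ee e^{|Y|/a}\le2\}$. A function $f$ is identified with the random variable $f(Z)$.
\item Throughout, $n\ge1$, $x>0$, $h=x/n$, and $\omega(u)=2\sqrt u+u$.
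\item If $\pp(Y>c)\le e^{-x}$ for every $c$ in some set, the same holds for the infimum of that set. We optimize deterministic thresholds in this way without comment.
\end{itemize}

\section{Bernstein inequalities and lower bounds of the minimal risk}

\subsection{Framework}
As in \cite{WY}, we work under

\medskip
\noindent{\bf (H1)} {\it Each $Q_\theta$ belongs to $L^2(\mu)$, and the process $R_{E,n}$ is separable.}
\medskip

\noindent Separability provides a countable $\Theta'\subset\Theta$ with $\inf_{\Theta'}R_{E,n}=\inf_\Theta R_{E,n}$ almost surely. Put $\sigma^2(\theta)=\var_\mu(Q_\theta)$ and $\sigma^2(\Theta)=\sup_\theta\sigma^2(\theta)$.

\subsection{Some known facts about exponential moments}
For a real random variable $Y$ and $p>0$, let
$$
\Gamma_p(Y)=p\log\ee e^{Y/p}.
$$
This functional is additive over independent summands. The inequalities of Markov and H\"older read
\begin{gather}
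\pp\big(Y>\Gamma_p(Y)+px\big)\le e^{-x},\label{Markov}\\
\Gamma_{p+q}(Y+Y')\le\Gamma_p(Y)+\Gamma_q(Y').\label{Holder}
\end{gather}
We also need two classical estimates.

\begin{lem}\label{lemG}
\begin{enumerate}
\item If $Y\in L^2$ and $Y\le b$ with $b\ge0$, then
$$\Gamma_{b/3+s}(Y)\le\ee Y+\frac{\ee Y^2}{2s},\qquad s>0.$$
\item If $p\ge a>0$ and $\rho=\ee e^{|Y|/a}-1<\infty$, then $\Gamma_p(Y)\le\ee Y+a^2\rho/p$. In particular $\Gamma_p(Y)\le\ee Y+r^2/p$ whenever $\|Y\|_{\psi_1}\le r\le p$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\phi(u)=e^u-1-u$. Since $\log z\le z-1$, we have $\Gamma_p(Y)\le\ee Y+p\,\ee\phi(Y/p)$. The function $\phi(u)/u^2=\int_0^1(1-t)e^{tu}dt$ is increasing. On $[0,3)$ it is at most $1/(2(1-u/3))$, because $k!\ge2\cdot3^{k-2}$ for $k\ge2$. With $p=b/3+s$ this gives $p\,\phi(Y/p)\le Y^2/(2s)$, hence (1). For (2), comparing power series gives $\phi(Y/p)\le(a/p)^2(e^{|Y|/a}-1)$.
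\end{proof}

\subsection{Bernstein's inequality for unbounded functions}
We look for constants $c_B,M$ such that
\begin{equation}\label{Bern}
\pp\left(L_n(\tilde f)>\sqrt{2c_Bh}+Mh\right)\le e^{-x}\qquad\text{for all }n\ge1,\ x>0.
\end{equation}
The following is \cite[Theorem 2.7]{WY}, slightly strengthened and with part (2) corrected.

\begin{thm}\label{thmA}
Let $f\in L^2(\mu)$ and $\sigma^2=\var_\mu(f)$.
\begin{enumerate}
\item Suppose that $\mu(e^{\delta f^2})<\infty$ for some $\delta>0$, and put
$$
\ell(\vep)=\frac1\vep\log\mu\big(e^{\vep(\tilde f^2-\sigma^2)}\big),\qquad K=\|\tilde f^2-\sigma^2\|_{\psi_1}.
$$
For every $\vep>0$ with $\ell(\vep)<\infty$, in particular for $\vep<\delta$,
\begin{equation}\label{A1}
\pp\left(L_n(\tilde f)>\sqrt{2h\Big(\sigma^2+\frac{\ell(\vep)}3+\frac h{3\vep}\Big)}\right)\le e^{-x}.
\end{equation}
Hence \eqref{Bern} holds with $c_B=\sigma^2+\ell(\vep)/3$ and $M=\sqrt{2/(3\vep)}$. Furthermore $\ell(\vep)\le\vep K^2$ when $\vep K\le1$, and for $x\le n$,
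\begin{equation}\label{A2}
\pp\left(L_n(\tilde f)>\sigma\sqrt{2h}+2\sqrt{K/3}\;h^{3/4}\right)\le e^{-x}.
\end{equation}
\item Suppose that $\mu(e^{\delta f^+})<\infty$ for some $\delta>0$, and let $L>0$. For every $a>0$ with $\rho=\mu(e^{(f-L)^+/a})-1<\infty$, \eqref{Bern} holds with
\begin{equation}\label{A3}
c_B=\big(\sigma+a\sqrt{2\rho}\big)^2,\qquad M=\tfrac13(L-\mu(f))^++a.
\end{equation}
In particular, writing $\vep(L)=\|(f-L)^+\|_{\psi_1}$, it holds with
\begin{equation}\label{A4}
c_B=\big(\sigma+\sqrt2\,\vep(L)\big)^2,\qquad M=\tfrac13(L-\mu(f))^++\vep(L).
\end{equation}
\end{enumerate}
\end{thm}

The proof is in Section 4.

\begin{rmk}\label{rmkC}
\begin{enumerate}
\item In \cite{WY} the bound on $\ell(\vep)$ is $\vep K^2/(1-\vep K)$, and \eqref{A2} is obtained for $x\le n/2$ with $\sqrt2K$ in place of $K$.
\item The constant $c_B$ in \eqref{A4} is that of \cite{WY}. It is at most $(1+\vep(L))\sigma^2+2(\vep(L)+\vep(L)^2)$, since $2\sqrt2\sigma\le\sigma^2+2$. The value of $M$ printed there is $L/3+\vep(L)$, which follows from \eqref{A4} when $\mu(f)\ge0$.

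Without such a condition that value is wrong. Take $f=\mathbf 1_A-1$ with $\mu(A)=0.01$, and $L=0.3$, $n=1$, $x=5$. Then $\vep(L)=0$, and the threshold in \eqref{Bern} would be at most $\sqrt{0.1}+0.5<0.99$. But $\tilde f=0.99$ with probability $0.01>e^{-5}$. Once $f\wedge L$ is centered, the argument of \cite{WY} yields $M=\frac13(L-\mu(f\wedge L))+\vep(L)$, which is never smaller than ours.
\item Contrary to \cite[Remark 2.8(2)]{WY}, $\vep(L)$ need not tend to $0$: it is at least $1$ for a standard exponential variable. The sharpness asserted there does follow from \eqref{A3}. With $a=1/\delta$ and $L\to\infty$, dominated convergence gives $\rho\to0$, so $c_B\to\sigma^2$.
\end{enumerate}
\end{rmk}

\subsection{Dimension-free lower bound of the minimal risk}

\begin{thm}\label{thmL}
Assume {\bf (H1)} and $\M:=\operatorname{argmin}_\Theta R\ne\emptyset$. Then
$$p_-\Big(n,\inf_{\theta\in\M}\vep_\theta\Big)\le e^{-x},$$
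where $\vep_\theta$ may be chosen in any of the following ways.
\begin{enumerate}
\item If $Q_\theta\le b$ with $b>0$, take $\vep_\theta=\|Q_\theta\|_{L^2(\mu)}\sqrt{2h}+bh/3$.
\item If $K_\theta=\|\tilde Q_\theta^2-\sigma^2(\theta)\|_{\psi_1}<\infty$, take either
\begin{align*}
\vep_\theta&=\sqrt{2\big(\sigma^2(\theta)+\delta K_\theta^2/3\big)h}+\sqrt{2/(3\delta)}\;h&&(\delta>0,\ \delta K_\theta\le1),\\
\text{or}\quad\vep_\theta&=\sigma(\theta)\sqrt{2h}+2\sqrt{K_\theta/3}\;h^{3/4}&&(x\le n).
\end{align*}
\item If $L>0$ and $a_\theta=\|(Q_\theta-L)^+\|_{\psi_1}<\infty$, take
$$\vep_\theta=\big(\sigma(\theta)+\sqrt2\,a_\theta\big)\sqrt{2h}+\big(\tfrac13(L-R_*)^++a_\theta\big)h.$$
\end{enumerate}
\end{thm}

\begin{proof}
As in \cite{WY}, use $\inf_\Theta R_{E,n}-R_*\le L_n(\tilde Q_\theta)$ for $\theta\in\M$. Cases (2) and (3) then follow from Theorem \ref{thmA}. In case (1), Lemma \ref{lemG}(1) and \eqref{Markov} give the threshold $\mu(Q_\theta^2)/(2s)+(b/3+s)h$, which we minimize over $s>0$.
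\end{proof}

Cases (1) and (2) imply \cite[Theorem 2.9]{WY}. Case (3) implies \cite[Theorem 2.11]{WY} when $R_*\ge0$ and corrects it otherwise. Here we read the term $\var_\mu(Q_{\theta_0}^2)$ of that statement as $\var_\mu(Q_{\theta_0})$, in accordance with its proof.

\section{Upper bound of the minimal risk by $d_{\psi_1}$-metric entropy}

\subsection{Packing numbers and the bias}
Let $(T,d)$ be a semi-metric space of finite diameter $D(T)$. Let $\PP(T,r)$ be the largest number of points of $T$ at mutual distances greater than $r$. Set
$$
J_n(T)=4\int_0^{D(T)/2}\omega\Big(\frac{\log\PP(T,r)}n\Big)\,dr,\qquad J_n(\emptyset)=0.
$$
The next lemma is a standard form of Dudley's bound; compare \cite[Lemma 13.1]{BLM} and \cite[Lemma 3.2]{WY}.

\begin{lem}\label{lemC}
Let $(g_t)_{t\in T}$ be integrable functions with $\|g_t-g_{t'}\|_{\psi_1}\le d(t,t')$. For every finite non-empty $T'\subset T$,
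$$\ee\max_{t\in T'}L_n(\tilde g_t)\le J_n(T).$$
\end{lem}

\subsection{Upper bound in the lower bounded and exponentially integrable cases}
Give $\Theta$ the semi-metric $d_{\psi_1}(\theta,\theta')=\|Q_\theta-Q_{\theta'}\|_{\psi_1}$, and assume

\medskip
\noindent{\bf (H2)} $\sup_\theta\|Q_\theta\|_{\psi_1}<\infty$.

\smallskip
\noindent{\bf (H3)} {\it There are a constant $L\ge0$ and a function $\chi\ge0$ with $\|\chi\|_{\psi_1}<\infty$ such that $Q_\theta\ge-L-\chi$ for all $\theta$.}
\medskip

\noindent By {\bf (H2)}, the numbers $R_*$, $R^*=\sup_\Theta R$ and $\sigma^2(\Theta)$ are finite. Fix $\delta>0$, and let $k_*$ be the least integer $k\ge0$ with $R_*+\sqrt{k+1}\,\delta\ge R^*$. The risk levels of \cite{WY},
$$
\M_k=\big\{\theta:\ \sqrt k\,\delta\le R(\theta)-R_*\le\sqrt{k+1}\,\delta\big\},\qquad0\le k\le k_*,
$$
cover $\Theta$. Given finite numbers $B\ge R^*+L+\mu(\chi)$ and $\beta_k\ge J_n(\M_k)$, put
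$$
\eta_k(y)=\sqrt{\frac{2(\sigma^2(\Theta)+2B\beta_k)y}n}+\frac{By}{3n},\qquad
\tau=\mu(\chi)+\|\chi\|_{\psi_1}\,\omega(h).
$$

\begin{thm}\label{thmU}
Assume {\bf (H1)}--{\bf (H3)} and
\begin{equation}\label{peel}
\sqrt k\,\delta\ge\beta_k-\beta_0+\eta_k(kx)-\eta_0(x),\qquad1\le k\le k_*.
\end{equation}
Then
\begin{equation}\label{upper}
p_+\big(n,\ \beta_0+\eta_0(x)+\tau\big)\le2e^{-x}+\frac{e^{-x}}{1-e^{-x}}.
\end{equation}
If $\chi=0$, then $\tau=0$ and the term $2e^{-x}$ may be replaced by $e^{-x}$.
\end{thm}

The lemma and the theorem are proved in Section 5.

\begin{rmk}
Theorem \ref{thmU} contains both upper bounds of \cite{WY}. We have
$$
J_n(T)=\frac8{\sqrt n}\int_0^{D(T)/2}\sqrt{\log\PP(T,r)}\,dr+\frac4n\int_0^{D(T)/2}\log\PP(T,r)\,dr.
$$
The bias term $b(n,T)$ of \cite{WY} is the same expression with $12\sqrt2$ and $12$ in place of $8$ and $4$. So we may take $\beta_k=b(n,\M_k)$.
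\begin{enumerate}
\item The choice $\chi=0$, $B=R^*+L$ gives exactly \cite[Theorem 3.7]{WY}.
\item In \cite[Theorem 3.10]{WY} one has $Q_\theta^-\le Q^*$, where $r=\|Q^*\|_{\psi_1}$ satisfies $2(L+r)e^{-L/r}\le\delta/4$. Then {\bf (H3)} holds with $\chi=Q^*\mathbf 1_{\{Q^*>L\}}$. Integrating the tail bound $\mu(Q^*>t)\le2e^{-t/r}$ gives $\mu(\chi)\le2(L+r)e^{-L/r}$, so we may take $B=R^*+L+\delta/4$. That theorem assumes \eqref{peel} with the smaller left side $\sqrt k\,\delta-\delta/4$. It concludes \eqref{upper} with the larger error $2\max\{\beta_0+\eta_0(x),\tau\}$. It therefore follows from Theorem \ref{thmU}.
\end{enumerate}
\end{rmk}

\section{Proof of Theorem \ref{thmA}}

Suppose that $\tilde f=u+v$ and $p,q>0$. Independence and \eqref{Holder} give $\Gamma_{p+q}(nL_n(\tilde f))\le n\Gamma_p(u)+n\Gamma_q(v)$. By \eqref{Markov},
\begin{equation}\label{split}
\pp\Big(L_n(\tilde f)>\Gamma_p(u)+\Gamma_q(v)+(p+q)h\Big)\le e^{-x}.
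\end{equation}
This way of adding Chernoff bounds is well known; see Rio \cite{Rio94}. It remains to choose $u$ and $v$.

\begin{proof}[Proof of Theorem \ref{thmA}]
{\bf (1).} We use Delyon's inequality \cite{Del}:
\begin{equation}\label{Delyon}
e^{z-z^2/6}\le1+z+z^2/3,\qquad z\in\rr.
\end{equation}
It holds because $\log(1+z+z^2/3)-z+z^2/6$ vanishes at $0$ and has derivative $z^3/(3(z^2+3z+3))$, which has the sign of $z$.

For $t>0$ take
$$
u=\tilde f-\frac t6\tilde f^2,\qquad v=\frac t6\tilde f^2,\qquad p=\frac1t,\qquad q=\frac t{6\vep}.
$$
By \eqref{Delyon} with $z=t\tilde f$, we have $\Gamma_p(u)\le t^{-1}\log(1+t^2\sigma^2/3)\le t\sigma^2/3$. By the definition of $\ell$, we have $\Gamma_q(v)=t(\sigma^2+\ell(\vep))/6$. The threshold in \eqref{split} is thus at most
$$
\frac t2\Big(\sigma^2+\frac{\ell(\vep)}3+\frac h{3\vep}\Big)+\frac ht.
$$
Minimizing over $t$ proves \eqref{A1}, and \eqref{Bern} follows by subadditivity of the square root. For $\vep<\delta$ the function $\vep\tilde f^2-\delta f^2$ is bounded above, so $\ell(\vep)$ and $K$ are finite.

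If $\vep K\le1$, Lemma \ref{lemG}(2) gives $\ell(\vep)=\Gamma_{1/\vep}(\tilde f^2-\sigma^2)\le\vep K^2$. For $h\le1$ take $\vep=\sqrt h/K$, or let $\vep\to\infty$ if $K=0$. The threshold in \eqref{A1} is then at most $(2\sigma^2h+\frac43Kh^{3/2})^{1/2}$, which proves \eqref{A2}.

\medskip
{\bf (2).} Put $b=(L-\mu(f))^+$. For $s,t>0$ take
$$
u=\tilde f\wedge b,\qquad v=(\tilde f-b)^+,\qquad p=\frac b3+s,\qquad q=a+t.
$$
Then $u\le b$, $|u|\le|\tilde f|$, $0\le v\le(f-L)^+$ and $\mu(u)+\mu(v)=0$. By the two parts of Lemma \ref{lemG}, the threshold in \eqref{split} is at most
$$
\frac{\sigma^2}{2s}+\frac{a^2\rho}t+\Big(\frac b3+a+s+t\Big)h.
$$
Its infimum over $s,t$ is $(\sigma+a\sqrt{2\rho})\sqrt{2h}+(b/3+a)h$, which proves \eqref{A3}. For $a>\vep(L)$ we have $\rho\le1$, and letting $a\downarrow\vep(L)$ gives \eqref{A4}.
\end{proof}

\section{Proofs of the upper bounds}

\subsection{Proof of Theorem \ref{thmB}}

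\begin{proof}
Fix $s>0$, and put $p=b/3+s$ and $\kappa=1+b/s$. For $0\le i\le n$ and $y\in\rr^T$ define
\begin{equation}\label{F}
F_i(y)=\ee\max_{t\in T}\Big(y_t+\kappa\sum_{j>i}X_{j,t}\Big).
\end{equation}
Each $F_i$ is convex, and
$$
F_n(y)=\max_ty_t,\qquad F_0(0)=\kappa n\,\ee U,\qquad F_{i-1}(y)=\ee F_i(y+\kappa X_i).
$$

{\bf Step 1 (one increment).} Fix $i\ge1$ and $y$. Let $\pi_t$ be the probability that $t$ is the maximizer in \eqref{F}, ties being broken by a fixed order on $T$. Evaluating at this maximizer gives the first of the inequalities
$$
\sum_t\pi_tz_t\le F_i(y+z)-F_i(y)\le\max_tz_t,\qquad z\in\rr^T,
$$
and the second is immediate. Taking $z=X_i$, we get
$$
V:=\sum_t\pi_tX_{i,t}\ \le\ W:=F_i(y+X_i)-F_i(y)\ \le\ b.
$$
The weights $\pi_t$ are deterministic and sum to $1$, so $\ee V=0$ and $\ee V^2\le\sigma^2$. Since $W^2-V^2=(W+V)(W-V)\le2b(W-V)$,
\begin{equation}\label{second}
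\ee W^2\le\sigma^2+2b\,\ee W.
\end{equation}
Lemma \ref{lemG}(1) and the choice of $\kappa$ now give
$$
\Gamma_p(W)\le\ee W+\frac{\sigma^2+2b\,\ee W}{2s}=\frac{\sigma^2}{2s}+\kappa\,\ee W.
$$

{\bf Step 2 (dilation).} Since $F_i$ is convex and $\kappa\ge1$, we have $\kappa W\le F_i(y+\kappa X_i)-F_i(y)$. Hence $\kappa\,\ee W\le F_{i-1}(y)-F_i(y)$, and Step 1 becomes
\begin{equation}\label{step}
\Gamma_p\big(F_i(y+X_i)\big)\le F_{i-1}(y)+\frac{\sigma^2}{2s},\qquad y\in\rr^T.
\end{equation}

{\bf Step 3 (iteration).} Let $S_i=X_1+\dots+X_i$ and $S_0=0$. As $X_i$ is independent of $X_1,\dots,X_{i-1}$, we may use \eqref{step} conditionally, with $y=S_{i-1}$. It says that
$$
\exp\left\{\frac1p\Big(F_i(S_i)-\frac{i\sigma^2}{2s}\Big)\right\},\qquad0\le i\le n,
$$
is a supermartingale. Comparing times $n$ and $0$ gives $\Gamma_p(nU)\le\kappa n\,\ee U+n\sigma^2/(2s)$. By \eqref{Markov}, with probability at least $1-e^{-x}$,
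$$
U\le\ee U+\frac{\sigma^2+2b\,\ee U}{2s}+\Big(\frac b3+s\Big)h.
$$
Minimizing over $s$ proves \eqref{Bous}.
\end{proof}

\begin{rmk}
The passage from $V\le W\le b$ to \eqref{second} is borrowed from the work of Rio and Bousquet, where it is applied to leave-one-out differences of the supremum; see \cite[Chapters 11 and 12]{BLM}. Potentials resembling \eqref{F}, with a scaled random future inside the maximum, serve as relaxations in online learning \cite{RSS}. What we add is that the dilation $\kappa=1+b/s$ absorbs the term $2b\,\ee W$ with no loss in Bousquet's constants.
\end{rmk}

\subsection{Proof of Lemma \ref{lemC}}

\begin{proof}
First consider $m$ functions $f_1,\dots,f_m$ of $\psi_1$-norm at most $r$. Bound the exponential of a maximum by the sum of the exponentials and use Lemma \ref{lemG}(2). This gives
\begin{equation}\label{max}
\Gamma_{r+s}\Big(n\max_{l\le m}L_n(\tilde f_l)\Big)\le(r+s)\log m+\frac{nr^2}s,\qquad s>0.
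\end{equation}
Since $\ee Y\le\Gamma_p(Y)$, minimizing over $s$ yields $\ee\max_lL_n(\tilde f_l)\le r\,\omega(n^{-1}\log m)$.

As $J_n(T')\le J_n(T)$, we may assume that $T=T'$. We may also assume that $D(T)>0$, the expectation being zero otherwise. Let $r_j=2^{-j}D(T)$, and let $T_j$ be a maximal subset of $T$ with mutual distances greater than $r_j$. Put $E_j=\ee\max_{t\in T_j}L_n(\tilde g_t)$. Then $E_0=0$ because $T_0$ is a single point, and for large $j$ the number $E_j$ is the expectation to be bounded.

By maximality, each $t\in T_j$ can be linked to a point $t'\in T_{j-1}$ with $d(t,t')\le r_{j-1}$. The first paragraph, applied to the functions $g_t-g_{t'}$, gives
$$
E_j-E_{j-1}\le r_{j-1}\,\omega\Big(\frac{\log\PP(T,r_j)}n\Big)\le4\int_{r_{j+1}}^{r_j}\omega\Big(\frac{\log\PP(T,r)}n\Big)\,dr.
$$
Summing over $j\ge1$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thmU}}

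\begin{proof}
Let $g_\theta=Q_\theta\vee(-L)$. By {\bf (H3)},
$$
Q_\theta\le g_\theta\le Q_\theta+\chi,\qquad-\tilde g_\theta\le R^*+\mu(\chi)+L\le B.
$$
Truncation is $1$-Lipschitz, so it increases neither $\psi_1$-distances nor variances. Put
$$U_k=\sup_{\theta\in\M_k\cap\Theta'}L_n(-\tilde g_\theta),\qquad\sup\emptyset=-\infty.$$
Apply Theorem \ref{thmB} and Lemma \ref{lemC} to finite sets increasing to $\M_k\cap\Theta'$. We obtain $\pp(U_k>\beta_k+\eta_k(y))\le e^{-y}$ for all $y>0$. Take $y=x$ for $k=0$ and $y=kx$ for $k\ge1$. By \eqref{peel}, outside an event of probability at most $e^{-x}+\sum_{k\ge1}e^{-kx}$,
$$
U_k-\sqrt k\,\delta\le\beta_0+\eta_0(x)\qquad\text{for all }0\le k\le k_*.
$$
In that case every $\theta\in\M_k\cap\Theta'$ satisfies
$$
R_*-R_{E,n}(\theta)\le\mu(g_\theta)-\sqrt k\,\delta-L_n(g_\theta)+L_n(\chi)\le\beta_0+\eta_0(x)+L_n(\chi).
$$
This proves the theorem when $\chi=0$. Otherwise let $r=\|\chi\|_{\psi_1}$. By Lemma \ref{lemG}(2) and \eqref{Markov}, $L_n(\chi)$ exceeds $\mu(\chi)+r^2/s+(r+s)h$ with probability at most $e^{-x}$. The infimum of this threshold over $s>0$ is $\tau$, and \eqref{upper} follows.
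\end{proof}

\section{Appendix}

The chaining of Section 5.2 also yields \cite[Theorem 3.3]{WY}. Write $\Delta_\theta=L_n(\tilde Q_\theta)$, $c=2/\log2$, $\PP(r)=\PP(\Theta,r)$ and
$$
I(\eta)=\int_0^\eta\omega\Big(\frac{\log(1+\PP(r))}n\Big)\,dr.
$$
As usual for separable processes, the suprema below are taken over a countable set.

\begin{prop}
Assume {\bf (H1)} and {\bf (H2)}. For $\theta_0\in\Theta$ and $\delta,\eta>0$,
\begin{align*}
\Big\|\sup_\theta|\Delta_\theta-\Delta_{\theta_0}|\Big\|_{\psi_1}&\le4c\,I(D(\Theta)),\\
\Big\|\sup_{d_{\psi_1}(\theta,\theta')\le\delta}|\Delta_\theta-\Delta_{\theta'}|\Big\|_{\psi_1}&\le16c\,I(\eta)+c\,\delta\,\omega\Big(\frac{\log(1+\PP(\eta)^2)}n\Big).
\end{align*}
\end{prop}

\begin{proof}
For $Y\ge0$, Jensen's inequality gives $\|Y\|_{\psi_1}\le\max\{p,\Gamma_p(Y)/\log2\}$. Apply \eqref{max} to the $2m$ functions $\pm f_l$ and minimize over $s$. Since $2m\le(1+m)^2$ and $\omega(2u)\le2\omega(u)$,
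\begin{equation}\label{maxpsi}
\Big\|\max_{l\le m}|L_n(\tilde f_l)|\Big\|_{\psi_1}\le\frac r{\log2}\,\omega\Big(\frac{\log(2m)}n\Big)\le c\,r\,\omega\Big(\frac{\log(1+m)}n\Big).
\end{equation}
By monotone convergence we may take $\Theta$ finite. Build the sets $T_j$ and their links with $r_j=2^{-j}\eta$. The links lead from $\theta$ to a point $\gamma(\theta)\in T_0$ at distance at most $2\eta$. Summing \eqref{maxpsi} over the levels gives
$$\Big\|\max_\theta|\Delta_\theta-\Delta_{\gamma(\theta)}|\Big\|_{\psi_1}\le4c\,I(\eta).$$
The first claim is the case $\eta=D(\Theta)$, $T_0=\{\theta_0\}$.

In the second claim there are at most $\PP(\eta)^2$ pairs $(\gamma(\theta),\gamma(\theta'))$, each at distance at most $\delta+4\eta$. By \eqref{maxpsi}, the left side is at most $8c\,I(\eta)+c(\delta+4\eta)w$, where $w=\omega(n^{-1}\log(1+\PP(\eta)^2))$. Finally $\eta w\le2I(\eta)$.
\end{proof}

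Multiply by $\sqrt n$, and note that $\ee|Y|\le\|Y\|_{\psi_1}$ and $\sqrt n\,\ee|\Delta_{\theta_0}|\le\sigma(\theta_0)$. Parts (2)--(4) of \cite[Theorem 3.3]{WY} then follow from the proposition and part (1), with the factors $2\sqrt6$ and $12$ lowered to $4$ and $2$.

Part (1) concerns the single variable $W=\sqrt n\,\Delta_{\theta_0}$. Its hypothesis gives $\Gamma_p(\pm W)\le c_B/p$ for $p\ge2M/\sqrt n$. Taking $p=\max\{\sqrt{c_B/\log2},\,2M/\sqrt n\}$, we get $\ee e^{|W|/p}\le4$, hence $\|W\|_{\psi_1}\le2p$, as asserted there. The particular values $c_B=2\|Q_{\theta_0}\|_{\psi_1}^2$ and $M=\|Q_{\theta_0}\|_{\psi_1}$ are admissible by Lemma \ref{lemG}(2).

\end{document}
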